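# Sealed Quantum Classifiers: Limits of Explaining a One-Output Circuit by Tuning Its Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Explainability methods for Parametrized Quantum Circuits (PQCs) vary rotation angles and observe the output. We ask how much this can reveal when every non-Clifford gate is tunable, the Clifford gates are hidden, and one qubit is read. It may reveal essentially nothing beyond the function computed. Any classifier made of feature rotations, Clifford gates and $G$ CCZ gates can be compiled into such a PQC with $O(Gd\log d)$ control angles. At every fixed setting its output is the original prediction times a public function of the controls, up to a root-mean-square error $O(2^{-d/2})$ over the randomness of the compiler. This statement is unconditional. If quantum-secure pseudorandom functions exist, it implies that no polynomial-time algorithm, classical or quantum, builds surrogates for all such PQCs with $n$ parameters, even from outputs accurate to $n^{1-\varepsilon}$ bits. The exponent is optimal: from $O(n^2)$ outputs accurate to $3n+4$ bits, we recover an equivalent circuit and any desired Fourier coefficient in randomized polynomial time.

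## I. Introduction

An auditor who wants to understand a machine learning model may ask for more than its predictions. A natural request is permission to intervene, that is, to change internal parameters or switch off components and observe the effect. For a quantum model this looks especially promising. Clifford circuits are classically simulable, so an auditor who controls all other gates can move the model to settings where it is easy to analyse.

Steinmüller, Schulz, Graf and Herr [1] proposed an explainer, qSHAP, that first recovers the Fourier series of a PQC from its outputs. This step takes time exponential in the number of features. They left open whether the structure of PQCs allows an efficient Fourier transform. We study this question, and the wider question of what interventions can reveal, for the following circuits.

**Definition 1 (PQC).** A PQC with $n$ parameters starts in $|0\cdots0\rangle$. It applies fixed Clifford gates and $n$ single-qubit rotations $R_x$, $R_y$ or $R_z$, each with its own angle. Its output $f(\vartheta)\in[-1,1]$ is the expectation of $Z$ on one designated qubit. We split the angles $\vartheta=(\varphi,\theta)$ into *features* $\varphi$ and *controls* $\theta$.

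**Definition 2 (Queries).** A query chooses all $n$ angles freely. A *shot* returns a sign $\pm1$ with mean $f(\vartheta)$. A *$p$-bit evaluation* returns $f(\vartheta)$ plus an independent error, uniform in $[-2^{-p},2^{-p}]$. The auditor sees neither the Clifford gates nor the other qubits.

The output is a Fourier series [2],
$$f(\vartheta)=\sum_{\omega\in\{-1,0,1\}^n}c_\omega e^{i\langle\omega,\vartheta\rangle}.$$

Our main result, Theorem 4, is a compiler that *seals* a model. The sealed PQC makes the same predictions. All its non-Clifford gates are tunable, and their intended angles are public. Yet, below a precision set by the compiler, queries at other angles reveal nothing further about the model.

We then locate the threshold for the Fourier step. With $3n+4$ bits per evaluation it takes polynomial time (Theorem 7). With $n^{1-\varepsilon}$ bits, or with shots, it cannot be done in polynomial time for all PQCs if quantum-secure pseudorandom functions exist (Theorem 6).

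## II. Literature Review

Fourier surrogates can be fitted on a grid of $3^n$ points [3, 4]. Jerbi et al. [5] showed that black-box Fourier surrogates can need exponentially many queries, and that some quantum models have no efficient classical surrogate under complexity assumptions. Du, Hsieh and Tao [6] studied Clifford circuits with tunable rotations and proved conditional hardness for classical predictors. These complexity-theoretic obstacles come from the difficulty of simulating the circuit, so they do not apply to a quantum surrogate.

Cryptographic hardness of learning quantum circuits is known when the non-Clifford gates are fixed [7, 8]. Those constructions make no claim about a learner who can retune these gates. Efficient learning is known for special families with many non-Clifford gates, given access to the full state or unitary [9, 10]. To our knowledge, Theorem 6 is the first hardness result for average-case prediction by a quantum learner who controls every non-Clifford gate.

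Nemkov, Kiktenko and Fedorov [11] described the Fourier terms of a *known* circuit through Pauli paths. Theorem 7 starts from their expansion and treats an unknown circuit.

Classical circuits of bounded fan-in become PAC-learnable when the learner can inject values on all wires [12]. In the other direction, circuits can be hardened against restricted tampering [13, 14]. Our compiler borrows multiplication of polynomial shares [15], and the secret multipliers and pads of polynomial-code authentication [16, 17]. In authentication a trusted party tests for errors. Here the test needs non-Clifford gates, so the auditor can retune the test as well. The key is also fixed for all queries.

## III. Review of Explainability Methods

### A. Baseline SHAP and Integrated Gradients

Let $x$ be an input and $b$ a baseline. Baseline SHAP (BS) [1, 18] changes the coordinates from $b$ to $x$ in a random order. It assigns to each coordinate the expected change of $f$ at its turn. Integrated Gradients (IG) [19] assigns to coordinate $j$ the value
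$$(x_j-b_j)\int_0^1\partial_jf(b+t(x-b))\,dt.$$
For both methods the attributions sum to $f(x)-f(b)$.

### B. Surrogates and Gate Attributions

For one given input, both methods can be estimated by sampling. qSHAP instead queries the circuit first, builds a surrogate, and computes explanations from the surrogate.

Attributions can also be given to gates, as Heese et al. [20] propose. In our setting this means fixing the features and explaining the controls against the baseline $\theta=0$, at which their gates are absent.

## IV. Sealing and Unsealing PQCs

### A. Mathematical Results

**Definition 3 (Model).** A *model* is a circuit of Clifford gates, feature rotations and $G\ge1$ CCZ gates, applied to $|0\cdots0\rangle$. Its prediction $F(\varphi)$ is the expectation of $Z$ on its output qubit.

Clifford and CCZ gates are universal [21], so models approximate circuits with arbitrary trained gates.

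**Theorem 4 (Sealing).** *There is a randomized polynomial-time compiler that takes a model and an integer $d\ge2$, given in unary, and returns a PQC. The PQC has the same feature rotations, $O(d)$ additional qubits and $O(Gd\log d)$ controls. Its output $f$ has the following properties.*

1. *For all $\varphi$ and all random choices of the compiler, $f(\varphi,\theta^*)=F(\varphi)$.*
2. *For every fixed $\varphi$ and $\theta$,*
$$\mathbb E\big[(f(\varphi,\theta)-K(\theta)F(\varphi))^2\big]\le 20\cdot2^{-d},\tag{1}$$
*where the expectation is over the choices of the compiler.*

*The setting $\theta^*$ and the function $K$, with values in $[-1,1]$, depend only on $G$ and $d$. The function $K$ can be computed to $p$ bits in time polynomial in $G$, $d$ and $p$.*

Any number of controls may be changed in (1), each by any amount.

**Corollary 5.** *For a sealed model the following hold.*

1. *Let an auditor of unlimited computing power make $Q$ adaptive queries, each a shot or a $p$-bit evaluation with $p\ge0$. Averaged over the compiler, the transcript is within total variation distance $3Q\,2^{p-d/2}$ of the transcript obtained from the function $K(\theta)F(\varphi)$.*
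2. *Fix $\varphi$. Each BS or IG attribution of a control, for input $\theta^*$ and baseline $0$, equals $F(\varphi)$ times a number that depends only on $G$, $d$ and the index of the control. The root-mean-square error is at most $9\cdot2^{-d/2}$.*

Thus two models with the same $F$ and $G$ are indistinguishable after sealing as long as $Q\,2^p\ll2^{d/2}$, however different their mechanisms are.

The next result assumes a family of efficiently computable functions $H_\kappa:\{0,1\}^\lambda\to\{0,1\}$ that no polynomial-time quantum algorithm with classical queries distinguishes from a random function. Such pseudorandom functions exist if quantum-secure one-way functions do [22].

**Theorem 6 (No efficient surrogate).** *Assume such a family and fix $\varepsilon>0$. There is an efficiently samplable distribution of PQCs with $n=\mathrm{poly}(\lambda)$ parameters, a public setting $\theta^*$, and a public set $\mathcal X$ of $2^\lambda$ inputs on which $f(x,\theta^*)=\pm1$, with the following property.*

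*Let a polynomial-time quantum algorithm first make shots and $\lfloor n^{1-\varepsilon}\rfloor$-bit evaluations. It then receives a uniform $x\in\mathcal X$ and makes no further queries. It predicts $f(x,\theta^*)$ with probability at most $1/2+\lambda^{-\omega(1)}$. The same bound holds for computing the BS or IG attributions of the features at $x$, with a fixed baseline in $\mathcal X$, to $\ell_1$-error below $1$.*

The exponent $1-\varepsilon$ cannot be raised above $1$.

**Theorem 7 (Fourier transform at linear precision).** *There is a classical randomized polynomial-time algorithm that makes $O(n(n+\log\delta^{-1}))$ evaluations of an unknown PQC, each with $3n+4$ bits. With probability at least $1-\delta$ it returns*

1. *a PQC on at most $2n+2$ qubits with the same output at all angles, and*
2. *a data structure from which any requested $c_\omega$ is computed exactly in polynomial time.*

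*The cost does not depend on the depth or the number of qubits of the unknown circuit.*

The proofs are in the appendices.

### B. Algorithmic Description and Runtime

The compiler implements each CCZ gate on secretly encoded shares. A change of angles then almost always either has no effect on the data or marks a trap register. A final test erases the output if the trap is marked, and this test is encoded too.

**Encoding.** Let $q=2^k$ be the least power of two above $8d$, and let $r=\lceil d/(k-1)\rceil$. Then
$$8r<q,\qquad (q-1)^{-r}\le2^{-d},\qquad d\le rk=O(d).$$
Identify $\mathbb F_q$ with $\mathbb F_2^k$ and let $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace. Fix $\gamma$ with $\operatorname{Tr}\gamma=1$ and distinct nonzero $\xi_1,\dots,\xi_{8r}\in\mathbb F_q$.

We use two cases, $(h,m)=(3,1)$ and $(h,m)=(2,3r)$. For polynomials $u_1,\dots,u_h\in\mathbb F_q[X]$ of degree below $m$, set
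$$\Phi(u)=\operatorname{Tr}\big(\gamma\,[X^{m-1}]\,u_1\cdots u_h\big),$$
where $[X^{m-1}]$ extracts a coefficient. In the first case $\Phi(u)=u_1u_2u_3$ for bits $u_l$. In the second case $\Phi$ is a nondegenerate bilinear form on strings of $\beta=3rk$ bits.

By interpolation there are $\mu_i$ with $\gamma[X^{m-1}]P=\sum_i\mu_iP(\xi_i)$ for all $P$ of degree below $8r$. Discard the indices with $\mu_i=0$. For each remaining $i$, independently draw $(\alpha_{i1},\dots,\alpha_{ih})$ uniformly among the tuples with product $\mu_i$. Given polynomials $\rho_1,\dots,\rho_h$ of degree below $r$, define the *shares*
$$y_{il}=\alpha_{il}\big(u_l(\xi_i)+\xi_i^m\rho_l(\xi_i)\big).$$
They are $\mathbb F_2$-linear in $(u,\rho)$. The polynomial $\prod_l(u_l+X^m\rho_l)$ has degree below $8r$, and its coefficient of $X^{m-1}$ does not involve $\rho$. Hence, for every $\rho$,
$$\Phi(u)=\sum_i\operatorname{Tr}(y_{i1}\cdots y_{ih}).\tag{2}$$

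**Blocks.** Let $\ell$ be an affine function of the qubit values. We apply the phase $\exp(-i\theta(-1)^\ell/2)$ by computing $\ell$ into a scratch qubit with Clifford gates, applying $R_z(\theta)$, and uncomputing. For bits $a,b,c$,
$$4abc=a+b+c-(a\oplus b)-(a\oplus c)-(b\oplus c)+(a\oplus b\oplus c).$$
So seven such rotations with angles $\pm\pi/4$ give $(-1)^{abc}$. We ignore global phases throughout.

Expanding $y_1$ and $y_2$ in a basis writes $\operatorname{Tr}(y_1y_2y_3)$ as a sum of $k^2$ products of three linear forms. We thus obtain public linear forms $\ell_1,\dots,\ell_{7k^2}$ and angles $\theta_j^*=\pm\pi/4$ that implement $(-1)^{\operatorname{Tr}(y_1y_2y_3)}$. At other angles there is an additional factor
$$D(y)=\exp\Big(-\frac i2\sum_j(\theta_j-\theta_j^*)(-1)^{\ell_j(y)}\Big).$$

We apply these rotations to $y+\sigma$, where the *pad* $\sigma\in\mathbb F_q^3$ is secret and uniform. The pad changes the cubic form by a polynomial of degree at most two in the qubit values, which we cancel with $Z$ and CZ gates. The result is a *gate block*, with phase
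$$(-1)^{\operatorname{Tr}(y_1y_2y_3)}D(y+\sigma).$$
In the same way, $7k$ controls give a *readout block* with phase
$$(-1)^{o\operatorname{Tr}(y_1y_2)}D'(o,y+\sigma).$$
Here $o$ is the value of one qubit, which is neither encoded nor padded.

**Algorithm 1 (Sealing).** All encodings, pads and matrices are drawn independently.

1. Add registers $T$ and $W$ of $\beta$ qubits each, a register $R$ of $2rk$ qubits, and a qubit $o$. Prepare all of them in $|+\rangle$.
2. Replace the $g$-th CCZ gate by the gate blocks of a $(3,1)$-encoding, one for each index $i$. The $u_l$ are the three qubits of the gate. Set $(\rho_1,\rho_2,\rho_3)=M_g\tau$, where $\tau$ is the value of $T$ and $M_g$ is a uniform binary $\beta\times\beta$ matrix.
3. After the model has run, apply Hadamard gates to $T$. Apply CZ between $o$ and the output qubit of the model.
4. Apply the readout blocks of a $(2,3r)$-encoding, with $u_1=T$, $u_2=W$ and $(\rho_1,\rho_2)=R$.
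5. Apply a Hadamard gate to $o$ and read it.

All secret choices enter through Clifford gates. There are at most $56r(Gk^2+k)=O(Gd\log d)$ controls.

### C. Open Issues and Further Direction

Sealed circuits are built for the purpose. Our results do not say that common ansätze are hard to interpret. The construction does not protect against an auditor who reads further qubits or intervenes inside the Clifford parts, and it is not fault tolerant. It would be useful to know how much additional access defeats every sealing scheme.

Theorem 7 identifies a threshold and is not a practical procedure, since linear precision costs exponentially many shots. It also does not make $f$ classically computable. The circuit it returns may need a quantum computer to run.

## V. Examples

We give two illustrations and report no numerical experiments.

The single-qubit classifier of [1] applies $R_x(\varphi_0)$, $R_y(\theta)$ and $R_x(\varphi_1)$. Its output is
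$$\cos\varphi_0\cos\theta\cos\varphi_1-\sin\varphi_0\sin\varphi_1.$$
Varying $\theta$ is informative, because it separates the two contributions to the prediction.

Now take any sealed model and move one control of a gate block by $t$. Equation (5) below gives $K=\cos^2(t/2)$. Up to the error in (1), the prediction is scaled by this factor. The response is the same whether the original CCZ gate was essential or redundant.

## VI. Conclusion

With one output qubit and hidden Clifford gates, control of all rotation angles need not give any insight beyond the predictions of a model. Under a standard cryptographic assumption, this rules out a general efficient version of the Fourier step of qSHAP based on shots. The step becomes efficient once the outputs have linearly many bits of precision.

## Appendix A: Proof of Theorem 4

For an array $e=(e_{il})$ over $\mathbb F_q$, write $\langle e,y\rangle=\sum_{i,l}\operatorname{Tr}(e_{il}y_{il})$. The functions $(-1)^{\langle e,y\rangle}$ are the characters of the space of all arrays $y$.

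**Lemma 8.** *Fix $e\neq0$ and let $y$ be the shares of $(u,\rho)$. With probability at least $1-2^{-d}$ over the $\alpha_{il}$, the linear function $\langle e,y\rangle$ depends on $\rho$.*

*Proof.* Choose $l$ such that $J=\{i:e_{il}\ne0\}$ is nonempty. The trace form is nondegenerate, so independence of $\rho_l$ means
$$\sum_{i\in J}e_{il}\alpha_{il}\,\xi_i^{m+j}=0\qquad(0\le j<r).$$
Any $r$ or fewer columns of the scaled Vandermonde matrix $(\xi_i^{m+j})$ are linearly independent. If $|J|\le r$, there is therefore no solution with nonzero $\alpha_{il}$.

Otherwise, note that the $\alpha_{il}$ with $i\in J$ are independent and uniform on $\mathbb F_q^\times$, because $h\ge2$. After fixing all but $r$ of them, at most one choice of the rest solves the system. The probability is at most $(q-1)^{-r}\le2^{-d}$. ∎

We prove a slightly stronger form of Theorem 4, which Appendix B needs. The model may have *check qubits*, distinct from its output qubit. Let $\Pi_c$ project them onto the value $c$, and define
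$$F(\varphi)=\langle\psi_0|\Pi_0Z_{\rm out}|\psi_0\rangle,$$
where $\psi_0$ is the final state of the model. At the start of step 3 we apply the Clifford phase $(-1)^{\tau\cdot M_0c}$, with a uniform binary matrix $M_0$. We show that (1) holds for this $F$, and that property 1 holds whenever $\Pi_0\psi_0=\psi_0$. Without check qubits this is Theorem 4.

*Proof.* Fix $\varphi$ and $\theta$.

**The gate blocks.** Regard the product of the factors $D$ of all gate blocks as a function of independent variables $y$, one triple for each block. Expand it as
$$\sum_e\widehat D(e)(-1)^{\langle e,y\rangle}.$$
The coefficients depend on $\theta$ but not on the secret choices. The product has modulus one, so $\sum_e|\widehat D(e)|^2=1$.

By (2), the intended phases of the blocks of gate $g$ multiply to CCZ on the data and the identity on $T$. Let $e_g$ be the part of $e$ that belongs to this gate. Its character acts as a product of $Z$ gates on the three data qubits, times $Z^{M_g^{\mathsf T}\eta_g}$ on $T$. Here $\eta_g\in\mathbb F_2^\beta$ is the coefficient vector of $\rho$ in $\langle e_g,y\rangle$. Put
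$$t(e)=\sum_gM_g^{\mathsf T}\eta_g.$$
If $e_g\ne0$, Lemma 8 gives $\eta_g\neq0$ except with probability $2^{-d}$. In that case $t(e)$ is uniform, by the choice of $M_g$. Hence
$$\Pr[t(e)=0]\le2^{-d}+2^{-\beta}\qquad(e\ne0).\tag{3}$$

Let $\sigma$ collect the pads of the gate blocks. After the Hadamard gates of step 3, the data and $T$ are in the state
$$|\Psi\rangle=\sum_{e,c}\widehat D(e)(-1)^{\langle e,\sigma\rangle}\;\Pi_c|\psi_e\rangle\otimes|t(e)+M_0c\rangle.$$
The unit vector $\psi_e$ is the final state of the model with the $Z$ gates of $e$ inserted. It does not depend on $\sigma$ or on the matrices.

Write the component of $\Psi$ with $T=0$ as
$$|\Psi_0\rangle=\widehat D(0)\,\Pi_0|\psi_0\rangle+|\zeta\rangle.$$
Averaging over $\sigma$ removes the cross terms between different $e$, and the $\Pi_c$ are orthogonal. So
$$\mathbb E_\sigma\|\zeta\|^2=\sum_{(e,c)\ne(0,0)}|\widehat D(e)|^2\,\|\Pi_c\psi_e\|^2\;\mathbf 1[t(e)=M_0c].$$
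For $c\ne0$ the indicator has mean $2^{-\beta}$ over $M_0$. For $c=0$ we use $\|\Pi_0\psi_e\|\le1$ and (3). Since $\beta\ge d$,
$$\mathbb E\|\zeta\|^2\le3\cdot2^{-d}.$$
Both $\Psi_0$ and $\widehat D(0)\Pi_0\psi_0$ have norm at most one. Therefore
$$\big|\langle\Psi_0|Z_{\rm out}|\Psi_0\rangle-|\widehat D(0)|^2F(\varphi)\big|\le2\|\zeta\|.\tag{4}$$

**The readout blocks.** The CZ gate of step 3 and the blocks of step 4 together have the form
$$|0\rangle\langle0|_o\otimes B_0+|1\rangle\langle1|_o\otimes B_1$$
with diagonal $B_0,B_1$. Thus $f=\operatorname{Re}\langle B_0^\dagger B_1\rangle$ in the state $|\Psi\rangle|+\rangle_W|+\rangle_R$. By (2),
$$B_0^\dagger B_1=Z_{\rm out}\,(-1)^{\Phi(T,W)}\,\Delta(y+\sigma').$$
Here $\sigma'$ collects the readout pads, and $\Delta(y)$ is the product of $\overline{D'(0,y)}\,D'(1,y)$ over the readout blocks. Again $\Delta$ has modulus one and does not depend on the secret choices. Expanding it in characters gives
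$$f=\operatorname{Re}\sum_{e'}\widehat\Delta(e')(-1)^{\langle e',\sigma'\rangle}A_{e'},\qquad A_{e'}=\big\langle Z_{\rm out}(-1)^{\Phi(T,W)+\langle e',y\rangle}\big\rangle.$$
The numbers $A_{e'}\in[-1,1]$ do not depend on $\sigma'$.

For $e'=0$, the average over $W$ projects onto $T=0$, because $\Phi$ is nondegenerate. So $A_0=\langle\Psi_0|Z_{\rm out}|\Psi_0\rangle$.

If $\langle e',y\rangle$ depends on $\rho$, the observable contains a nontrivial product of $Z$ operators on $R$. This register is in $|+\rangle$, so $A_{e'}=0$. Let $E$ be the part of the sum with $e'\ne0$. Averaging over $\sigma'$ and applying Lemma 8 gives
$$\mathbb E|E|^2=\sum_{e'\ne0}|\widehat\Delta(e')|^2\,\mathbb E A_{e'}^2\le2^{-d}.$$

**The function $K$.** Define
$$K(\theta)=|\widehat D(0)|^2\operatorname{Re}\widehat\Delta(0).\tag{5}$$
By (4), $|f-KF|\le2\|\zeta\|+|E|$. Minkowski's inequality bounds the mean square by $(2\sqrt3+1)^2\,2^{-d}<20\cdot2^{-d}$. This proves (1).

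Both $\widehat D(0)$ and $\widehat\Delta(0)$ are products over blocks of averages over at most $q^3=O(d^3)$ points. So $K$ is computable in polynomial time.

At $\theta=\theta^*$ all factors $D$ and $D'$ equal one. If also $\Pi_0\psi_0=\psi_0$, then $\Psi_0=\psi_0$ and $f=A_0=F$. ∎

## Appendix B: Proofs of Corollary 5 and Theorem 6

*Proof of Corollary 5.* At any query, the answers generated from $f$ and from $KF$ have total variation distance at most $2^{p-1}|f-KF|$. Fix the secret choices and couple the two runs until their first different answer. They separate with probability at most the expected sum of these distances along the run that uses $KF$. The law of that run does not depend on the secret choices. Averaging over them and using (1) gives the bound
$$Q\,2^{p-1}\sqrt{20}\,2^{-d/2}\le3Q\,2^{p-d/2}.$$

A BS attribution is a fixed linear combination of values of $f$ with total absolute weight $2$. For IG we use
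$$\partial_jf=\tfrac12\big(f|_{\theta_j+\pi/2}-f|_{\theta_j-\pi/2}\big),$$
which gives an integral of values with total weight $\pi/4$. In both cases, replacing $f$ by $KF$ yields $F(\varphi)$ times a number determined by $K$ and $\theta^*$. By (1) and Minkowski's inequality, the error is at most $2\sqrt{20}\,2^{-d/2}<9\cdot2^{-d/2}$. ∎

*Proof of Theorem 6.* Take $\lambda d$ features $\varphi_{ij}$, with $i\le\lambda$ and $j\le d$. Each acts by $R_x$ on a fresh qubit $(i,j)$. Apply a CNOT from $(i,1)$ to each $(i,j)$ with $j\ge2$, and declare these targets to be check qubits.

Load a random key $\kappa$ with $X$ gates, and reversibly compute $H_\kappa$ of the qubits $(i,1)$ into the output. The number $G=\mathrm{poly}(\lambda)$ of CCZ gates depends on neither $\kappa$ nor $d$. Seal this model as in Appendix A.

Then $n=\lambda d+O(Gd\log d)$. Choose $d=\lambda^C$, with $C$ so large that $n^{1-\varepsilon}\le d/4$ for large $\lambda$.

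Let $\mathcal X$ consist of the inputs $x_{ij}=\pi z_i$ for $z\in\{0,1\}^\lambda$. On these inputs all check qubits end in zero, so $f(x,\theta^*)=(-1)^{H_\kappa(z)}$. For general features,
$$F(\varphi)=\sum_z(-1)^{H_\kappa(z)}\prod_iw_i(z_i),$$
where
$$w_i(0)=\prod_j\cos^2\frac{\varphi_{ij}}2,\qquad w_i(1)=\prod_j\sin^2\frac{\varphi_{ij}}2.$$
We have $w_i(0)+w_i(1)\le1$ and $w_i(0)w_i(1)\le4^{-d}$, so the smaller weight is at most $2^{-d}$. Hence $F(\varphi)$ is within $\lambda2^{-d}$ of the single summand that takes the larger weight for each $i$. This summand needs one query to $H_\kappa$.

Answer each query of the algorithm using $K(\theta)$ times this summand, computed to $d$ bits, in place of $f$. This takes polynomial time. By the coupling argument above, the transcript changes by at most $\mathrm{poly}(\lambda)\,2^{-d/4}$ in total variation, for every key.

Now replace $H_\kappa$ by a random function. By assumption, the success probability changes negligibly. The challenge $z$ is among the queried points with probability at most $\mathrm{poly}(\lambda)\,2^{-\lambda}$. Otherwise its label is an independent uniform sign. This proves the bound for prediction.

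Finally, one shot gives $f(b,\theta^*)$ for a baseline $b\in\mathcal X$. The attributions sum to $f(x,\theta^*)-f(b,\theta^*)$, so an $\ell_1$-error below $1$ determines the sign $f(x,\theta^*)$. ∎

## Appendix C: Proof of Theorem 7

**Terms.** For the analysis, number the rotations in circuit order. The algorithm does not know this order. After moving all Clifford gates to the start, the circuit applies $e^{-i\vartheta_jP_j/2}$ for $j=1,\dots,n$ to a stabilizer state $\chi$ and measures $O$. The operators $P_j$ and $O$ are Hermitian Pauli operators.

For $v=(c,s)\in\mathbb F_2\times\mathbb F_2^n$ set
$$S(v)=P_1^{s_1}\cdots P_n^{s_n}O^c,\qquad\psi(v)=\langle\chi|S(v)|\chi\rangle.$$
Let $a_j(v)=1$ if $P_j$ anticommutes with $P_{j+1}^{s_{j+1}}\cdots P_n^{s_n}O^c$, and $a_j(v)=0$ otherwise. The map $v\mapsto a(v)$ is linear.

Conjugation by a rotation fixes a commuting Pauli operator $P$. It sends an anticommuting one to $\cos\vartheta_j\,P+i\sin\vartheta_j\,P_jP$. As in [11], this gives
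$$f(\vartheta)=\sum_v i^{|s|}\psi(v)\prod_{j:\,a_j(v)=1}(\cos\vartheta_j)^{1-s_j}(\sin\vartheta_j)^{s_j}.\tag{6}$$
The sum runs over the *terms*, meaning the $v=(1,s)$ with $\psi(v)\ne0$ and $s\le a(v)$ coordinatewise.

Moving the factors of $S(v')$ to the left, one at a time, gives
$$S(v)S(v')=(-1)^{s'\cdot a(v)}S(v+v').\tag{7}$$
If $\psi(v)\neq0$, then $\chi$ is an eigenvector of $S(v)$. So the $v$ with $\psi(v)\ne0$ form a subspace, on which
$$\psi(v+v')=(-1)^{s'\cdot a(v)}\psi(v)\psi(v').\tag{8}$$
Let $V$ be the span of all terms. A basis of at most $n+1$ terms, with their values of $a$ and $\psi$, determines $a$ and $\psi$ on $V$. This is our data structure.

**Reading a term.** Let all coordinates of $\vartheta$ be multiples of $\pi/2$. A summand of (6) is nonzero there only if $s_j=a_j(v)$ at the odd multiples and $s_j=0$ at the even ones. These conditions determine $s_n,\dots,s_1$ in turn. So at most one summand is nonzero, and $f(\vartheta)\in\{0,\pm1\}$.

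If $f(\vartheta)\ne0$, adding $\pi$ to $\vartheta_j$ flips its sign exactly when $a_j(v)=1$. Thus $n+1$ evaluations give $a(v)$, then $s$, and then $\psi(v)$.

**Finding a new term.** One attempt has three steps.

1. Choose $(z_0,z,z')\in\mathbb F_2^{1+2n}$ uniformly subject to $z_0+z\cdot s+z'\cdot a(v)=0$ for all terms found so far. Put
$$g(\vartheta)=\tfrac12\big(f(\vartheta)-(-1)^{z_0}f(\vartheta')\big),\qquad\vartheta'_j=(-1)^{z_j}\vartheta_j+\pi z'_j.$$
2. Draw $\vartheta$ uniformly from $[0,2\pi)^n$. For each $j$ in turn, replace $\vartheta_j$ by the multiple of $\pi/2$ with the largest observed $|g|$.
3. If $g=\pm1$ at the final point, read the term of $f$ there.

The function $g$ is the part of (6) with $z_0+z\cdot s+z'\cdot a(v)=1$. So any term read in step 3 lies outside the span of the earlier ones. If such a term exists, then $g\not\equiv0$ with probability at least $1/2$, since distinct terms have linearly independent monomials.

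Suppose $g\not\equiv0$. Then $2^ng$ is a nonzero Laurent polynomial in the $e^{i\vartheta_j}$ with Gaussian integer coefficients. Apply Jensen's formula in one variable after another. It shows that the mean of $\log|2^ng|$ is at least the logarithm of the modulus of some nonzero coefficient, and hence at least zero. Since $|g|\le1$, Markov's inequality gives $|g(\vartheta)|\ge2^{-2n}$ at the starting point with probability at least $1/2$.

In one variable, $g=A+B\cos\vartheta_j+C\sin\vartheta_j$. Its largest modulus at the multiples of $\pi/2$ is
$$|A|+\max(|B|,|C|)\ge|g|/\sqrt2.$$
Evaluation errors are at most $2^{-3n-4}$. So each replacement keeps at least half of $|g|$ as long as $|g|\ge2^{-3n+1}$. By induction the final value is nonzero, and hence $\pm1$. As $|\partial_jf|\le1$, it suffices to specify each angle with $O(n)$ digits.

An attempt uses $O(n)$ evaluations and succeeds with probability at least $1/4$ until the found terms span $V$. By a Chernoff bound, $\lceil8(n+1)+32\ln\delta^{-1}\rceil$ attempts find a basis with probability at least $1-\delta$.

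**Building a circuit.** We order the parameters from last to first. At each stage, choose an unplaced $j$ for which
$$a_j(v)=\nu_jc+\sum_{k\text{ placed}}B_{jk}s_k\qquad\text{for all }v\in V$$
has a solution $\nu_j,B_{jk}\in\mathbb F_2$. This is a linear system. Some $j$ always qualifies, namely the unplaced one that comes last in the true circuit.

On qubits $0,\dots,n$ set
$$O'=Z_0,\qquad P'_j=X_0^{\nu_j}X_j\prod_{k\text{ after }j}Z_k^{B_{jk}}.$$
Define $S'$ and $a'$ from these operators in the new order. Then $a'=a$ on $V$. Moreover $S'(v)$ and $S'(v')$ are proportional only if $v=v'$.

By (7) and (8), the map $v\mapsto\overline{\psi(v)}S'(v)$ is a homomorphism on $V$. Its image is therefore a stabilizer group. Let $\chi'$ be a stabilizer purification of the maximally mixed state on its code space. It needs at most $2n+2$ qubits, and a Clifford circuit preparing it can be found by Gaussian elimination.

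Now $\langle\chi'|S'(v)|\chi'\rangle$ equals $\psi(v)$ on $V$ and zero elsewhere. The new circuit thus has the same terms and coefficients in (6), and so the same output. Each of its Pauli rotations is a single-qubit rotation conjugated by Clifford gates, so it is a PQC.

**Fourier coefficients.** Let $a$ be the indicator of the support of $\omega$, and write $\omega^s=\prod_{j:s_j=1}\omega_j$. Expanding (6) gives
$$c_\omega=2^{-|a|}\sum_{\text{terms }v:\ a(v)=a}\psi(v)\,\omega^s.$$
These terms are the solutions in $V$ of a linear system. If there are none, $c_\omega=0$. Otherwise they form a coset $v_0+V_a$, where $v_0=(1,s_0)$ and
$$V_a=\{(0,t)\in V:\ a(0,t)=0,\ t\le a\}.$$
By (8), $\psi(u+v)=\psi(u)\psi(v)$ for $u\in V_a$ and $v\in V$. The sum is therefore a character sum over $V_a$. It gives
$$c_\omega=2^{-|a|}\,|V_a|\,\psi(v_0)\,\omega^{s_0}$$
if $\psi(0,t)=\omega^t$ on a basis of $V_a$, and $c_\omega=0$ otherwise. All of this is linear algebra over $\mathbb F_2$. ∎
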